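# THE COMPLEXITY OF IMPLICIT B-DIFFERENTIATION OVER PROJECTED POLYHEDRA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robinson showed that the B-derivative of a regular solution of a polyhedral generalized equation solves a linear generalized equation over a cone. We determine the complexity of that equation when the cone is given by linear inequalities with auxiliary variables. Finding a solution or a witness against regularity is complete for the class UEOPL. Regular instances are complete for the corresponding promise class, even when a relative error of 1/2 is allowed. For block diagonal matrices with one fixed rational block, regular instances are solvable in polynomial time if the block is symmetric or has semidefinite symmetric part, and are complete for every other block. If a cone in $\mathbb R^n$ is accessible only through projections, queries of total length $2^{\Omega(\sqrt n)}$ can be necessary. The case without auxiliary variables, which includes the P-matrix linear complementarity problem, remains open.

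AMS (MOS) Subject Classifications: 90C33, 90C31, 68Q17

Key Words: Generalized equations, Bouligand derivative, normal map, coherent orientation, UEOPL

## SIGNIFICANCE AND EXPLANATION

One often estimates the response of an equilibrium to a change in data by differentiating the model. For smooth equations this costs one linear system. We show that for polyhedral constraints described with auxiliary variables, even the signs of the sensitivities can be as hard to find as the end of an exponentially long path. This happens in linear models that have a unique equilibrium for every right-hand side.

---

**1. Introduction.** Consider the generalized equation

$$0\in f(p,x)+\partial\psi_K(x), \tag{1.1}$$

in which $K\subset\mathbb R^n$ is a convex polyhedron and $\partial\psi_K(x)$ is its normal cone at $x$. Let $x_0$ be a solution for $p=p_0$. Put $A=f_x(p_0,x_0)$, and let $T$ be the cone of tangents to $K$ at $x_0$ that are orthogonal to $f(p_0,x_0)$. Robinson [12, Prop. 3.1] proved that $x_0$ is regular, in the sense of [11], exactly when

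$$y\in Av+\partial\psi_T(v) \tag{1.2}$$

has one solution $v(y)$ for every $y$. We then call $(A,T)$ *regular*. Under suitable differentiability assumptions on $f$, he also proved that the solution of (1.1) has the B-derivative $w\mapsto v(-D_pf(p_0,x_0)(w))$ [12, Th. 3.2]. Every regular instance of (1.2) arises in this way: take $K=T$ and $f(p,x)=Ax-py$ with $p\in\mathbb R$.

The formula was offered as a substitute for computing the perturbed solution. We ask how hard it is to evaluate. We assume that $T$ has a *lifted description*

$$T=\{x\mid Bx+Cz\ge0\ \text{ for some } z\}. \tag{1.3}$$

This is the form $T$ takes when $K$ is given as a projection, as are the sets of link flows in traffic models. Let DERIVATIVE be the following problem: given rational $A,B,C,y$, find either a solution of (1.2) or a *collision*, meaning some right-hand side together with two different solutions for it. On regular instances the only answer is $v(y)$.

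When $T=\mathbb R^n_+$, regularity says that $A$ is a P-matrix. Recognizing this property is co-NP-complete [3], but that does not tell us the cost of solving an instance known to have it. Fearnley, Gordon, Mehta and Savani [5] placed the P-matrix problem in their class UEOPL ("unique end of potential line") and conjectured that it is complete. They proved completeness for a problem about direction functions on a grid, given by Boolean circuits. Batziou et al. [1] have since reduced UEOPL to Tarski fixed points in subexponential time. Ghosh, Goldberg and Hollender [8] proved hardness for bimatrix games with a unique equilibrium. There uniqueness is required for one set of data, whereas regularity requires it for every $y$. We know of no earlier hardness result for regular instances of (1.2).

Our principal result is that DERIVATIVE is UEOPL-complete. In particular, if indistinguishability obfuscation and one-way permutations exist, no polynomial algorithm evaluates $v(y)$ for all regular pairs with $T$ given by (1.3). We also classify the matrices $\operatorname{diag}(A_0,\dots,A_0)$ according to the block $A_0$, and prove an unconditional lower bound for methods that use $T$ only through projections. The reduction uses the variables $z$ in (1.3), so it does not settle the conjecture on P-matrices.

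The difficulty is that regularity prescribes the sign of a determinant on each of exponentially many faces of $T$. We start from a nonlinear map that is hard to invert, but whose Jacobian has all its leading principal minors equal to one. We place an approximation of its graph on the boundary of a polyhedron. The polyhedron is flattened so that the determinant on every face is, after scaling, close to one of those minors.

Section 2 recalls the tools and proves membership in UEOPL. Section 3 constructs the nonlinear map, Section 4 the interpolation and the flattening, and Section 5 the regular pair. The theorems are in Section 6.

**2. Review of normal maps and UEOPL.** We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm. The symbol poly stands for a polynomial in the size of the instance at hand, and a rational object is *short* if its encoding has length poly. We use three standard facts [14, Ch. 10], [10]:

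- A cone is generated by short vectors if and only if it is defined by short inequalities.
- A linear program with any number of short constraints and a short objective has a short optimal value, if that value is finite.
- Convex quadratic programs are solvable exactly in polynomial time.

Let $\Pi$ be the Euclidean projector on $T$, and let $N(z)=A\Pi z+z-\Pi z$ be the *normal map*. The relations $v=\Pi z$ and $z=v+y-Av$ put the solutions of (1.2) in bijection with those of $N(z)=y$. The *cells* $\Gamma+(T^\circ\cap\Gamma^\perp)$, for $\Gamma$ a face of $T$, form a subdivision of $\mathbb R^n$, and $N$ is linear on each. Robinson's homeomorphism theorem [13] can be stated as follows.

> $(A,T)$ is regular if and only if the numbers $\det(W^TAW)$ all have the same nonzero sign, where the columns of $W$ form a basis of the span of a face of $T$. The empty determinant is 1.

An instance of the problem LINE consists of a horizon $H=2^k-1$ with $k\ge1$, a label $\ell_0\in\{\pm1\}^m$, and two Boolean circuits. The first accepts or refuses pairs $(t,\ell)$, where $0\le t\le H$ and $\ell\in\{\pm1\}^m$; it accepts $(0,\ell_0)$. The second computes a successor label $S(t,\ell)$. One must find an accepted pair $(H,\ell)$ or a *defect*. A defect is either of the following:

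- an accepted $(t,\ell)$ with $t<H$ for which $(t+1,S(t,\ell))$ is refused;
- two labels accepted at the same time $t$.

Up to notation and padding to a fixed horizon, LINE is the forward form of the defining problem of UEOPL. It is UEOPL-complete under promise-preserving reductions [5, Sec. 3]. For us, *promise-preserving* means that instances without defects go to regular instances, or conversely. Without defects LINE is the sink-of-verifiable-line problem of [2], which has no polynomial algorithm if indistinguishability obfuscation and one-way permutations exist [7].

A *query* at $(t,\ell)$ reports whether the pair is accepted and, if it is and $t<H$, returns $S(t,\ell)$. Any sequence of labels $\ell_0,\dots,\ell_H$, which we call a *line*, answers queries in the obvious way.

PROPOSITION 2.1: *DERIVATIVE has a polynomial, promise-preserving reduction to LINE.*

Proof: The cone $T$, the cells and their images under $N$ are generated by short vectors, and the matrix of $N$ on each cell is short. We can evaluate $N$ by quadratic programming.

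Given a short point $z$ and a polynomial size bound, choose $\eta=2^{-\rm poly}$ small enough. Then $z+(\eta,\eta^2,\dots,\eta^n)$ lies on no hyperplane obeying that bound, and it lies on the same side as $z$ of each one that misses $z$. By taking differences of $N$ near this point we find the matrix $J(z)$ of $N$ on a cell containing $z$. A singular $J(z)$ gives a collision at once, so we suppose that those we meet are nonsingular.

The image of the intersection of three cells lies in a short subspace $Z$ of codimension at least two. Perturb the image of an interior point of a cell to obtain $y_0=N(z_0)$ outside every such $Z$. Then perturb $y$ to a point $y_1$ outside every $\operatorname{span}(Z,y_0)$, so slightly that each image of a cell that contains $y_1$ also contains $y$. The segment $y(t)=(1-t)y_0+ty_1$, $0\le t\le1$, misses every $Z$.

For three distinct cells $\sigma_i$, with matrices $J_i$, minimize $r$ subject to

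$$z_i\in\sigma_i,\qquad \|z_i-z_1\|\le r,\qquad \|J_1z_1-y(t)\|\le r,\qquad 0\le t\le1 .$$

The minimum is positive, hence at least $2^{-\rm poly}$. Thus there is $\rho=2^{-\rm poly}$ such that, whenever $N(z)=y(t)$, the ball of radius $\rho$ about $z$ meets at most two cells.

Suppose $N(z)=y(i/H)$, and put $\bar y=y((i+1)/H)$. Take two Newton steps,

$$z'=J(z)^{-1}\bar y,\qquad z''=J(z')^{-1}\bar y .$$

For $k=\rm poly$ large enough, both points are within $\rho/3$ of $z$. If $N(z')=\bar y$ then $z''=z'$.

Assume $N(z'')\ne\bar y$, and let $\sigma,\sigma'$ be the cells selected at $z,z'$. Then $z'\notin\sigma$ and $z''\notin\sigma'$. These two cells cover the ball and divide it along a hyperplane, so $z''\in\sigma$. Let $p$ be the point where $[z',z'']$ crosses the hyperplane. It can be computed as the only point of that segment with $J(z)p=J(z')p$. The distinct points $2p-z'\in\sigma$ and $2p-z''\in\sigma'$ both have image $2N(p)-\bar y$, so we have a collision.

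Now use canonical encodings of short vectors as labels. Start from $z_0$, accept $(i,z)$ when $N(z)=y(i/H)$, and let the successor be $z''$. Every defect yields a collision. If $(H,z)$ is accepted, then $J(z)^{-1}y$ is a preimage of $y$, by the choice of $y_1$. This proves Proposition 2.1.

In particular DERIVATIVE always has a short answer, and from now on we admit only such answers.

**3. A map with unit leading minors.** In this section we encode a line in a diffeomorphism of $\mathbb R^d$, where $d=km$. The idea of guessing the middle label and then recurring on one half of the line comes from the discrete construction in [5]. Here we need an interpolation between the two halves that controls the Jacobian at every point.

PROPOSITION 3.1: *To each line there corresponds a $C^1$ map $F:\mathbb R^d\to\mathbb R^d$ with the following properties.*

a. *$\|F(\xi)-\xi\|\le1$. The entries of $F'$ and their Lipschitz moduli are bounded by a number $L=2^{{\rm poly}(k,m)}$ that does not depend on the line.*

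b. *Every leading principal minor of $F'(\xi)$ equals 1, for every $\xi$.*

c. *If $\|F(\xi)\|\le2^{-k-1}$, then $\xi-F(\xi)\in\{\pm1\}^d$, and the first $m$ coordinates of this vector form $\ell_H$.*

d. *Given $\ell_0$, one can compute $F$ at a rational point, to any prescribed number of bits, in polynomial time with at most $2k$ queries.*

Proof: Let $\omega(t)$ equal $0$ for $t\le0$, $3t^2-2t^3$ on $[0,1]$, and $1$ for $t\ge1$. For a vector $u$ of any length put $\chi(u)=\prod_i\omega(2-2|u_i|)$. Then $\chi(u)=1$ if $\|u\|\le\frac12$, and $\chi(u)=0$ if $\|u\|\ge1$.

We define maps $F_j^{a,\theta}$ of $\mathbb R^{jm}$ for $0\le j\le k$, integers $0\le a\le2^k-2^j$, and $\theta\in[0,k]$. For $j=0$ there are no variables. For $j\ge1$ write the argument as $(x,u)\in\mathbb R^{(j-1)m}\times\mathbb R^m$, and put

$$b=a+2^{j-1},\qquad c=2\chi(u-\ell_b)-1,\qquad
y=\begin{cases}F_{j-1}^{a,\theta c^2}(x)&\text{if }c\le0,\\ F_{j-1}^{b,\theta c^2}(x)&\text{if }c\ge0.\end{cases}$$

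Then set

$$F_j^{a,\theta}(x,u)=\big(y,\ u-\omega(\theta-j+1)\,\chi(2^jy)\,\ell_b\big). \tag{3.1}$$

By induction $F_j^{a,0}$ is the identity, so the two cases agree at $c=0$. We take $F=F_k^{0,k}$.

The bound on the displacement is clear. Since

$$y=F_{j-1}^{a,\theta\min(c,0)^2}(x)+F_{j-1}^{b,\theta\max(c,0)^2}(x)-x ,$$

each map has a Lipschitzian derivative in $(\theta,x,u)$. Let $L_j\ge1$ bound that derivative, and let $L_j'$ bound its Lipschitz modulus. By the chain rule we can take $L_j=\gamma L_{j-1}$ and $L_j'=\gamma(L'_{j-1}+L_{j-1}^2)$, with $\gamma=2^{O(k)}m^{O(1)}$. This gives (a).

The Jacobian of (3.1) in $(x,u)$ has the form

$$\begin{bmatrix}I&0\\ *&I\end{bmatrix}\begin{bmatrix}\partial y/\partial x&*\\0&I\end{bmatrix}.$$

If $\partial y/\partial x$ is a unit lower triangular matrix times a unit upper triangular one, then so is this product. For fixed $u$, the map $x\mapsto y$ is one of the maps of level $j-1$. Hence (b) follows by induction.

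For (c) we prove the following statement.

> (3.2) If $\theta\ge j$ and $\|F_j^{a,\theta}(\xi)\|\le2^{-j-1}$, then the $i$-th block of $\xi-F_j^{a,\theta}(\xi)$ is $\ell_{a+2^j-2^{i-1}}$, for $1\le i\le j$.

Under these hypotheses the coefficient of $\ell_b$ in (3.1) is 1, which settles $i=j$. Also $\|u-\ell_b\|\le\frac12$, so $c=1$ and $y=F_{j-1}^{b,\theta}(x)$. The induction hypothesis gives the other blocks.

To evaluate (3.1) knowing $\ell_a$, query $(b,\operatorname{sgn}u)$, with $\operatorname{sgn}0=1$. If this pair is accepted, we know $\ell_b$ and $c$, and one recursive call gives $y$. If it is refused, then $c=-1$, and one call gives $y=F_{j-1}^{a,\theta}(x)$.

In the second case we need $\ell_b$ only if its coefficient is nonzero, and then $\theta>j-1$ and $\|y\|<2^{-j}$. For $j\ge2$, (3.2) shows that the signs of the first block of $x$ then form $\ell_{b-1}$. For $j=1$ we have $\ell_{b-1}=\ell_a$. So we query this candidate at time $b-1$. We use the returned label if the candidate is accepted, and drop the term if it is refused.

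The queries, and the numbers $c$ and $\theta$, are computed exactly from the input. Only $y$ is rounded, and its error grows by a factor of at most $2^{\rm poly}$ at each of the $k$ levels. This proves (d) and completes the proof.

**4. Convex interpolation.** We next show how to represent a piecewise linear interpolant by small linear programs, without creating edges or faces in uncontrolled directions.

For $\zeta\in Q=[0,2^r]^d$, where $r\ge1$, let $t_i=\operatorname{dist}(\zeta_i,2\mathbb Z)$. Divide each unit cube of $Q$ into simplices according to the order of the $t_i$; this is the Union Jack triangulation. Write

$$1=t_{(0)}\ge t_{(1)}\ge\dots\ge t_{(d)}\ge t_{(d+1)}=0$$

for the sorted values. In each simplex the functions $\lambda_c=t_{(c)}-t_{(c+1)}$, $0\le c\le d$, are the barycentric coordinates. At the corresponding vertex $v_c$, the $c$ largest $t_i$ equal 1 and the others equal 0.

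Consecutive vertices differ by a coordinate vector, up to sign, and each coordinate occurs once. The subspace parallel to any face of a simplex is *elementary*: it is spanned by vectors with entries $0,\pm1$ and disjoint supports. We call a function *simplicial* if it is affine on each closed simplex.

Gray codes were used with this triangulation in [15]. Decreasing weights are a familiar way of simulating circuits; see [4], which also reports an exact interpolation by linear circuits in the plane. What matters below is that every intermediate gate is simplicial.

PROPOSITION 4.1: *Let $g:Q\to\mathbb R^d$ be simplicial, with vertex values given in fixed-point binary notation by a Boolean circuit. In polynomial time one can construct a rational $\kappa>0$ and a simplicial function $\varphi$, computable in polynomial time, such that:*

a. *$\varphi+\gamma$ is convex for every real simplicial function $\gamma$ with $|\gamma|\le\kappa$ on $Q$;*

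b. *for rational $a$ with $\|a\|\le\kappa$, a lifted description of the epigraph of $\varphi+\langle a,g\rangle$ can be found in polynomial time.*

Proof: We first compute $g$ by polynomially many gates $z_j=\max(a_j,b_j)$, where $a_j,b_j$ are short affine functions of $\zeta,z_1,\dots,z_{j-1}$. Minima are obtained by changing signs.

For each coordinate $i$, put $u_r=\zeta_i$ and $u_{j-1}=\min(u_j,2^j-u_j)$, so that $u_0=t_i$. Each $u_j$ maps an interval between consecutive integers isometrically onto another such interval, preserving the parity of the endpoints. Define

$$\beta_0=u_0,\qquad\beta_1=\min(1,2-u_1),\qquad\beta_j=\min\big(1,\max(0,u_j-2^{j-1})\big)\quad(2\le j\le r).$$

On each such interval, every $\beta_j$ coincides with one of the functions $0$, $1$, $t_i$. At an integer the $\beta_j$ are bits, from which a Boolean circuit recovers $u_0,u_1,\dots,u_r=\zeta_i$ in turn.

A sorting network produces the $t_{(c)}$. If $\beta$ is any of the functions just defined, then on each simplex

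$$\min\big(t_{(c)},\max(t_{(c+1)},\beta)\big)-t_{(c+1)}=\lambda_c\,\beta(v_c).$$

This is checked separately for $\beta=0$, $1$ and $t_i$.

For each $c$ we now run the Boolean circuit on these scaled bits, using the minimum for AND and $x\mapsto\lambda_c-x$ for NOT. Each wire carries $\lambda_c$ times its Boolean value at $v_c$. A linear combination of the output wires is therefore $\sum_c\lambda_cg(v_c)=g$. Every gate we have used is simplicial, and both $g$ and the $\lambda_c$ are affine functions of $\zeta$ and the gates.

Let $\Lambda\ge1$ bound the absolute values of the coefficients in the $a_j,b_j$. We claim that if $0<c_{j+1}\le c_j/(4\Lambda)$ for all $j$, then

$$\sum_jc_jz_j(\zeta)=\min\Big\{\sum_jc_jz_j\ \Big|\ z_j\ge a_j(\zeta,z),\ z_j\ge b_j(\zeta,z)\text{ for all }j\Big\}. \tag{4.1}$$

For a feasible $z$, let $s_j=z_j-\max(a_j,b_j)\ge0$ and $D_j=z_j-z_j(\zeta)$. Then $|D_j-s_j|\le\Lambda\sum_{i<j}|D_i|$. With $Y=\sum c_j|D_j-s_j|$ we obtain

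$$Y\le\tfrac13\sum c_i|D_i|\le\tfrac13\Big(Y+\sum c_js_j\Big).$$

Thus $Y\le\frac12\sum c_js_j$, so $\sum c_jD_j\ge0$. This proves (4.1).

Take $c_j=(8\Lambda)^{-j}$ and $\varphi=\sum c_jz_j(\zeta)$. The hypothesis of (4.1) survives a change of each $c_j$ by at most $c_j/3$. Hence for some $\kappa_0=2^{-\rm poly}$, assertion (b) holds for $\|a\|\le\kappa_0$, and every $\varphi-\kappa_0\lambda_c$ is convex.

Finally, consider a facet shared by two simplices. Some $\lambda_c$ vanishes on it and is positive on both sides, with gradient of length at least 1. The normal derivative of $\varphi$ therefore increases by at least $2\kappa_0$ across the facet. If $|\gamma|\le\kappa$, the partial derivatives of $\gamma$ are at most $2\kappa$ in absolute value, so its normal derivative jumps by at most $4\kappa\sqrt d$. With $\kappa=\kappa_0/(2d)$, the function $\varphi+\gamma$ is convex across every interior facet, and hence convex. This proves Proposition 4.1.

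The next proposition supplies the flattening. The matrix $(p^{ij})$ in its proof is the rank-preserving matrix of Gabizon and Raz [6].

PROPOSITION 4.2: *Given $d$ and a rational $\varepsilon>0$, one can find in polynomial time a nonsingular rational $d\times d$ matrix $R$ with the following property. The image under $R$ of any elementary subspace of dimension $q$ has a basis matrix whose entries are within $\varepsilon$ of those of the first $q$ columns of $I$.*

Proof: Let $p=2d^d$ and $P=(p^{ij})_{i,j=1}^d$. Let the columns of $W$ be spanning vectors of the kind in the definition, ordered so that the largest indices $j_1,\dots,j_q$ of their supports increase.

Let $P_1$ consist of the first $q$ rows of $PW$, and $P_2$ of the others. Then $\det P_1$ is a signed sum of at most $d^d$ powers of $p$. By the rearrangement inequality the greatest exponent, $\sum_i ij_i$, occurs only once. So $\det P_1$ is a nonzero integer, and the entries of $P_2P_1^{-1}$ are bounded by $2^{{\rm poly}(d)}$.

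Put $R=\operatorname{diag}(\eta,\eta^2,\dots,\eta^d)P$. The range of $RW$ has a basis matrix whose upper block is $I$. Its entry in row $i>q$ and column $j\le q$ is $\eta^{i-j}$ times an entry of $P_2P_1^{-1}$. Taking $\eta$ small gives the estimate. The case $q=d$ shows that $R$ is nonsingular, which completes the proof.

**5. A regular linear generalized equation.** Fix an instance of LINE, possibly with defects. We choose several short parameters, each depending only on the instance and on earlier choices.

First take $\varepsilon=2^{-\rm poly}$ with $d\varepsilon\le2^{-2k-6}$. It must satisfy one further smallness condition, involving only $d$ and $L$, which appears after (5.5). Obtain $R$ from Proposition 4.2, and let $\hat R$ be $R$ with its rows reversed.

Next transfer the triangulation of $Q$ to

$$X=\{hR(\zeta-2^{r-1}\mathbf 1)\mid\zeta\in Q\}.$$

For a line $\ell$, let $g^\ell$ be the simplicial map on $X$ whose vertex values approximate $F(\xi)-\xi$ within $h^2$. These values are computed by Proposition 3.1(d), in one fixed-point format, and truncated to $[-1,1]^d$. Put $G(\xi)=\xi+g^\ell(\xi)$.

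Consecutive vertices of a simplex differ by $\pm hRe_i$. Taylor's formula therefore bounds $(G'-F'(v_0))hR$ on that simplex by $2^{\rm poly}h^2$, where the factor $2^{\rm poly}$ does not depend on $h$ or $r$. Choose $h$ so that, for every line,

$$\|G-F\|\le\varepsilon\ \text{ on }X,\qquad |G'_{ij}-F'_{ij}(v_0)|\le\varepsilon\ \text{ on each simplex}. \tag{5.1}$$

Then choose $r$ so that $X\supset[-1,1]^d$.

Call a simplicial map $g:X\to[-1,1]^d$ *admissible* if its vertex values have the chosen format. Running the vertex computation with the circuits of our instance defines an admissible map $g^*$. If the instance has no defects, then $g^*=g^\ell$ for its line $\ell$.

Apply Proposition 4.1 to $g^*$. After scaling $\varphi$ and $\kappa$ and adding a constant to $\varphi$, we may assume that $0\le\varphi\le\varepsilon$ and that the partial derivatives of $\varphi$ in $\xi$ are bounded by $\varepsilon$. Define the norm

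$$\nu(e)=\mu\|\hat R^{-1}e\|_1 .$$

Here $\mu>0$ is so small that the partial derivatives of $\nu$ are bounded by $\varepsilon$ and each row $a_i$ of $d\mu\hat R^{-1}$ has $\|a_i\|_1\le\kappa$. Choose $\delta\in(0,\varepsilon]$ with $\nu(e)\ge2\delta\|e\|_1$ for all $e$.

For any admissible $g$, write $G(\xi)=\xi+g(\xi)$ and define, on $X\times\mathbb R^d$,

$$\Phi(\xi,w)=\varphi(\xi)+\nu(w-G(\xi))=\frac1d\sum_{i=1}^d\max_\pm\big\{\varphi(\xi)\pm\langle a_i,\,w-\xi-g(\xi)\rangle\big\}. \tag{5.2}$$

The same $\varphi$ is used for every $g$. By Proposition 4.1(a), $\Phi$ is convex. Let $K_g$ be its epigraph, with points $x=(\xi,w,s)$. Let $T_g\subset\mathbb R^{2d+2}$ be the closed cone generated by $K_g\times\{1\}$, with points $(x,\tau)$.

For $g=g^*$, Proposition 4.1(b) and (5.2) give a lifted description of $K_g$. Multiplying its constant terms by $\tau$ and adding the constraint $\tau\ge0$ gives one of $T_g$. The matrix and right-hand side will be

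$$A(\xi,w,s,\tau)=\big(w,\ \delta(w-\xi),\ \delta s+\tau,\ M\tau\big),\qquad y=(0,0,0,1), \tag{5.3}$$

where $M$ is chosen below. We also write $A_1(\xi,w,s)=(w,\delta(w-\xi),\delta s)$.

We need to know the faces of $T_g$. The function $\Phi$ is affine on each convex set

$$\{(\xi,\,G(\xi)+\hat R\eta)\mid\xi\in\Delta,\ \eta\in O\},$$

where $\Delta$ is a face of a simplex and $O$ is a face of an orthant. Call the graph and the epigraph of $\Phi$ over such a set *pieces*. Their relative interiors cover $K_g$, and a face of $K_g$ that meets the relative interior of a piece contains that piece. Thus each face is a finite union of pieces, and has the same affine hull as one of them.

For a graph piece, the parallel subspace has the basis matrix

$$W=\begin{bmatrix}U&0\\ JU&E\\ p_1^TU&p_2^TE\end{bmatrix}. \tag{5.4}$$

Here $J$ and $p_1$ are the derivatives of $G$ and $\varphi$ on a simplex containing $\Delta$, and $p_2$ is the gradient of a linear piece of $\nu$. By Proposition 4.2, we can take $U$ within $\varepsilon$ of the matrix $U_0$ of the *first* $q$ columns of $I$. Likewise we can take $E$ within $\varepsilon$ of the matrix $E_0$ of the *last* $l$ columns. The numbers $q$ and $l$ are the dimensions of $\Delta$ and $O$. For an epigraph piece, replace $p_1,p_2$ by zero and append the column $(0,0,1)$.

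A face of $T_g$ not contained in $\{\tau=0\}$ comes from a face of $K_g$. Its span has the basis matrix $\left[\begin{smallmatrix}W&\bar x\\0&1\end{smallmatrix}\right]$, where $\bar x=(\bar\xi,G(\bar\xi),\varphi(\bar\xi))$ for a vertex $\bar\xi$ of $\Delta$. The remaining faces are those of $\{\xi=0,\ \tau=0,\ s\ge\nu(w)\}$. All these spans have short bases, uniformly in $g$.

PROPOSITION 5.1: *There is a computable $M=2^{\rm poly}$ such that $(A,T_{g^\ell})$ is regular for every line $\ell$. If $v$ is the solution for the right-hand side in (5.3) and $\|v'-v\|\le\frac12\|v\|$, then the signs of the first $m$ coordinates of $v'$ form $\ell_H$.*

Proof: Consider a graph piece, and divide the last $l$ rows of $W^TA_1W$ by $\delta$. Let $J_0=F'(v_0)$ be the matrix in (5.1). The resulting matrix differs entrywise by at most ${\rm poly}(d)L^2\varepsilon$ from

$$\begin{bmatrix}U_0^TJ_0U_0&U_0^TE_0\\ E_0^T(J_0-I)U_0&I\end{bmatrix}. \tag{5.5}$$

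The Schur complement of $I$ in (5.5) is $U_0^T\big(J_0-E_0E_0^T(J_0-I)\big)U_0$. The matrix in parentheses is $J_0$ with its last $l$ rows replaced by those of the identity. The determinant of (5.5) is therefore the leading principal minor of $J_0$ of order $\min(q,d-l)$, and this equals 1.

The matrix (5.5) has order at most $2d$ and entries bounded by $L+1$. Hence a choice $\varepsilon=2^{-\rm poly}$, depending only on $d$ and $L$, keeps the perturbed determinant above $\frac12$. An epigraph piece contributes one more factor $\delta$. In all cases,

$$\det(W^TA_1W)\ge\delta^{d+1}/2 .$$

For the corresponding face of $T_{g^\ell}$, the number $M$ occurs only in the last diagonal entry of the matrix to be tested. Its determinant is $M\det(W^TA_1W)$ plus a term bounded by $2^{\rm poly}$, independently of $M$ and $\ell$. It is therefore positive for a suitable $M=2^{\rm poly}$. On the subspace $\{\xi=0,\ \tau=0\}$ the quadratic form of $A$ is $\delta(|w|^2+s^2)$, so the remaining faces also have positive determinants. By Robinson's theorem the pair is regular.

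Let $v$ be the solution. If its last coordinate $\tau$ were zero, then $\langle Av-y,v\rangle=0$ would give $v=0$. This would put $y$ in the polar of $T_{g^\ell}$, which is false. Thus $v=\tau(\xi,w,s,1)$ with $\tau>0$. Testing (1.2) against points with the same last coordinate, we find that for every $(\xi',w',s')\in K_{g^\ell}$,

$$\langle w,\xi'-\xi\rangle+\delta\langle w-\xi,w'-w\rangle+(1+\delta s)(s'-s)\ge0. \tag{5.6}$$

Put $e=w-G(\xi)$, and note that $s\ge\varphi(\xi)+\nu(e)\ge0$. The choice $(\xi,G(\xi),\varphi(\xi))$ in (5.6) gives

$$2\delta\|e\|_1\le\nu(e)\le s-\varphi(\xi)\le-\delta\langle e+g^\ell(\xi),e\rangle\le\delta\|e\|_1 .$$

Hence $w=G(\xi)$ and $s=\varphi(\xi)\le\varepsilon$.

Next take $\xi'=\xi-w=-g^\ell(\xi)$, which lies in $[-1,1]^d\subset X$, together with $w'=G(\xi')\in[-2,2]^d$ and $s'=\varphi(\xi')$. Then (5.6) gives

$$|w|^2\le\varepsilon(2d+\sqrt d\,|w|)+2\varepsilon ,$$

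so $|w|^2\le9d\varepsilon$. By (5.1),

$$\|F(\xi)\|\le4\sqrt{d\varepsilon}\le2^{-k-1}\le\tfrac14 .$$

Proposition 3.1(c) now shows that $\|v\|\le\frac54\tau$. It also shows that the first $m$ coordinates of $v$ have the signs of $\ell_H$ and absolute values at least $\frac34\tau$. An error of at most $\frac58\tau$ leaves those signs unchanged. This proves Proposition 5.1.

To treat instances with defects, and to prove the lower bound for projections, we need one more fact.

PROPOSITION 5.2: *There is one deterministic polynomial algorithm which, for every admissible $g$, computes the projection of a rational point $z$ on $T_g$, using $g$ only through its values at vertices.*

Proof: Membership in $T_g$ can be decided from at most $d+1$ vertex values. Since $d\varepsilon$ is small, $T_g$ contains the ball of radius $\frac14$ about $(0,0,1,1)$.

A convex function given by an oracle can be minimized, to any prescribed number of bits and in oracle-polynomial time, over a convex body with a membership oracle and known inner and outer balls [9, Th. 4.3.13]. Apply this to $|x-z|^2$ on $T_g\cap\{|x|\le\|z\|_1+3\}$. By strong convexity we obtain the projection to any prescribed number of bits.

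That projection is also the orthogonal projection of $z$ on the span of a face. Its encoding length therefore has a polynomial bound independent of $g$, and continued fractions recover it exactly. This completes the proof.

**6. A completeness theorem.** We can now determine the complexity of the B-derivative formula.

THEOREM 6.1: *For cones given by lifted descriptions (1.3):*

a. *DERIVATIVE is UEOPL-complete under polynomial, promise-preserving reductions.*

b. *Computing $v(y)$ for a pair promised to be regular is polynomially equivalent to LINE without defects. The same holds for finding $v'$ with $\|v'-v(y)\|\le\frac12\|v(y)\|$ in the maximum norm.*

Proof: Proposition 2.1 gives one direction of each statement. For the other, send an instance of LINE to $(A,T_{g^*},y)$. If the instance has no defects, Proposition 5.1 shows that the pair is regular and that $v'$ reveals $\ell_H$. This proves (b).

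For (a) we must interpret an answer when defects may be present. By first padding the labels with constant coordinates, we may assume that $2^m$ exceeds by at least two the polynomial number of queries made below.

An answer gives either a point $z$ with $N(z)=y$, or two distinct points with the same image under $N$. Compute the projections of these points on $T_{g^*}$ by Proposition 5.2, and record all queries made in obtaining vertex values. Call a pair $(t,\ell)$ *known* if it is the initial pair, an accepted query, or a returned successor. If a known pair is refused by the given circuit, or two known labels have the same time, we have found a defect.

Otherwise define a line $\ell$ as follows. At a time with a known label, use that label. At any other time, use a label not refused in the record. This line gives the recorded answer to every recorded query. The projection algorithm therefore runs identically for $g^\ell$ and $g^*$, and our answer is also an answer for $(A,T_{g^\ell},y)$.

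By Proposition 5.1 this answer cannot be a collision. So it is a solution, and it determines $\ell_H$. If no label were known at time $H$, we could have chosen $\ell_H$ in two ways, which is impossible. Thus $(H,\ell_H)$ is known, and hence accepted. This proves Theorem 6.1.

The particular matrix (5.3) plays no essential role, as the following classification shows.

THEOREM 6.2: *Fix a rational square matrix $A_0$. Consider instances with $A=\operatorname{diag}(A_0,\dots,A_0)$ and $T$ given by (1.3).*

a. *If $A_0$ is symmetric, or $A_0+A_0^T$ is positive or negative semidefinite, then regular instances are solvable in polynomial time.*

b. *For every other $A_0$, this restriction of DERIVATIVE is UEOPL-complete under promise-preserving reductions.*

Proof: For (a), compute the lineality space $\mathcal L$ of $T$ by linear programming. Since $\mathcal L$ is a face, its determinant is nonzero. Hence $\mathcal M=\{x\mid Ax\perp\mathcal L\}$ is a complement of $\mathcal L$, and $T=\mathcal L\oplus T'$ with $T'=T\cap\mathcal M$ pointed. The solution is $v_1+v_2$, where $v_1\in\mathcal L$ is determined by $Av_1-y\perp\mathcal L$, and $v_2$ solves (1.2) for $T'$ and $y'=y-Av_1$.

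The determinant of a face $\mathcal L\oplus\Gamma$ is the product of those of $\mathcal L$ and $\Gamma$. Thus every face $\Gamma$ of $T'$ has positive determinant. If $A$ is symmetric, a maximal chain of faces and Sylvester's criterion show that $A$ is positive definite on $\operatorname{span}T'$. If $A+A^T$ is negative semidefinite, then $T'$ has no edges, so $T'=\{0\}$.

In all three cases, then, $\langle x,Ax\rangle$ is convex on $\operatorname{span}T'$. The dual of a cone (1.3) is $\{B^T\lambda\mid\lambda\ge0,\ C^T\lambda=0\}$. So we find $v_2$ by convex quadratic programming: minimize $\langle Ax-y',x\rangle$ over those $x\in T'$ for which $Ax-y'$ lies in the dual cone of $T'$. The minimum is zero, and the minimizers are the solutions.

For (b), let $A$ be the nonsingular matrix (5.3). We shall write $A=\sum_iU_i^TA_0U_i$ with polynomially many short rational matrices $U_i$.

Choose indices with $(A_0)_{\alpha\beta}\ne(A_0)_{\beta\alpha}$. For $U=e_\alpha a^T+e_\beta b^T$, the skew part of $U^TA_0U$ is a fixed nonzero multiple of $ab^T-ba^T$. Terms of this kind match the skew part of $A$.

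The remainder is symmetric, and so is a sum of terms $\gamma aa^T$ with $\gamma\ne0$ and $a$ rational. Since $A_0+A_0^T$ is indefinite, we can choose a rational $p$ for which $\gamma/\langle p,A_0p\rangle$ is positive. A positive fraction $i/j=ij/j^2$ is a sum of polynomially many rational squares $\rho^2$, as one sees from the binary expansion of $ij$. The matrices $U=\rho\,pa^T$ then produce $\gamma aa^T$.

Stack the $U_i$ into one matrix $U$, and put $\tilde A=\operatorname{diag}(A_0,\dots,A_0)$. Then $U^T\tilde AU=A$, so $U$ is injective and $U^T$ is surjective. The cone $UT$ has a lifted description, and

$$\tilde y\in\tilde AUv+\partial\psi_{UT}(Uv)\quad\Longleftrightarrow\quad U^T\tilde y\in Av+\partial\psi_T(v).$$

This correspondence preserves regularity, solutions and collisions, which proves Theorem 6.2.

For example, with $A_0=\left[\begin{smallmatrix}1&c\\0&1\end{smallmatrix}\right]$ and $c$ rational, regular instances are solvable in polynomial time when $|c|\le2$, and the problem is complete as soon as $|c|>2$.

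Our last result needs no complexity assumption.

THEOREM 6.3: *There is $c>0$ with the following property. For every sufficiently large $m$, with $n=2m^2+2$, there are rational $A$ and $y$ of size polynomial in $n$ and a finite family of polyhedral cones $T\subset\mathbb R^n$, each forming a regular pair with $A$. Suppose a randomized algorithm knows $A$, $y$ and the family, and learns about $T$ only by requesting exact projections of rational points. If for each $T$ it finds, with probability at least $\frac12$, a vector $v'$ with $\|v'-v(y)\|\le\frac12\|v(y)\|$, then in the worst case its requests have total length at least $2^{c\sqrt n}$.*

Proof: Carry out Section 5 with $k=m$ for the instance whose line is constant. Take the cones $T_{g^\ell}$ for all lines with the same initial label. Let $\ell_1,\dots,\ell_H$ be independent and uniform. By Propositions 3.1(d) and 5.2, requests of total length $b$ can be answered with $q\le(n+b)^{O(1)}$ queries to the line. By Proposition 5.1, a successful run identifies $\ell_H$. If $q\ge H$ we are done, so assume $q<H$.

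Regard the final guess as query number $q+1$, made at time $H$. Call the $i$-th query a *hit* if it is accepted and its time is at least $i$. Success requires a hit. Until the first hit, the run agrees with a modified run in which the $i$-th query is refused whenever its time is at least $i$.

In the modified run, the $i$-th query depends only on $\ell_0,\dots,\ell_{i-1}$ and the random choices of the algorithm. It is therefore a hit with probability at most $2^{-m}$. Hence $(q+1)2^{-m}\ge\frac12$, and so $b\ge2^{\Omega(m)}$. This completes the proof of Theorem 6.3.
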